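# Computing the Nearest Correlation Matrix in Nearly Cubic Time for Bounded Entries and Faster than $n^{\omega+1/2}$ in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method usually finds the correlation matrix nearest to a symmetric $n\times n$ matrix $G$ at the cost of a few spectral decompositions. Worst-case theory is much less favorable. Path-following methods take about $\sqrt n$ steps per digit, which amounts to $n^{3.5}$ operations with ordinary matrix multiplication and $n^{\omega+1/2}$ operations if matrices are multiplied in $O(n^\omega)$. In this paper, we give two randomized methods that go below this bound. If the entries of $G$ lie in $[-1,1]$, a correlation matrix within $\varepsilon$ of the solution is found in $\tilde O(n^3)$ operations, without fast matrix multiplication. For arbitrary $G$ and $2<\omega\le3$, one is found in $\tilde O(n^{1+3\omega/4})$ operations. The latter bound also holds for the Max-Cut semidefinite program. Operations are counted in exact real arithmetic, and $\tilde O$ hides a fixed power of $\log(n(1+\|G\|)/\varepsilon)$.

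**AMS subject classifications.** 65F60, 68W20, 90C22, 90C25, 90C51

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the Frobenius norm $\|\cdot\|$. The nearest correlation matrix to $G\in\mathcal S^n$ is the solution $X^*$ of

$$\begin{array}{ll}\min&\frac12\|G-X\|^2\\ \text{s.t.}&X_{ii}=1,\quad i=1,\dots,n\\&X\succeq0.\end{array}\tag{1}$$

Higham [12] solved (1) by alternating projections, and Malick [15] applied a quasi-Newton method to its dual. The dual approach rests on the representation $X^*=C(y^*)_+$, where $C(y):=G+\mathrm{Diag}[y]$, the subscript $+$ denotes projection onto the positive semidefinite cone, and $y^*$ solves

$$\mathrm{diag}[C(y)_+]=e,\tag{2}$$

with $e$ the vector of ones. Qi and Sun [20] proved that every generalized Jacobian of (2) at $y^*$ is positive definite, so that Newton's method converges quadratically near $y^*$. Their method, refined by Borsdorf and Higham [3], has become the standard one. It took fewer than ten steps on all of their test problems. They also observed that the spectral decomposition at each step is a major and seemingly unavoidable expense, and that a cheaper way to evaluate (2) would change the choice of method [20, Remarks 5.8–5.10].

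These experiments suggest that (1) is not much harder than one spectral decomposition, but a local theorem cannot show this. Global bounds come from path following. Interior-point methods [17] and smoothing Newton methods [7] need $O(\sqrt n)$ steps to halve their parameter, and each step factorizes $n\times n$ matrices. This leads to $n^{3.5}$ operations per digit, or $n^{\omega+1/2}$ if matrices are multiplied in $O(n^\omega)$ operations.

The same bound has stood since the work of Helmberg, Rendl, Vanderbei and Wolkowicz [11] for the Max-Cut relaxation of Goemans and Williamson [9], which is the limit of (1) for large $G$; see [14, Table 1]. There are faster methods for general semidefinite programs [13, 22, 24], but as far as we know none goes below $n^{\omega+1/2}$ for these two problems. The randomized methods in [5, 14] avoid factorizations, at a cost polynomial in $1/\varepsilon$.

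We show that most of the factorizations can be dispensed with even at high accuracy. With probability at least $1-1/n$, we compute a correlation matrix within distance $\varepsilon$ of $X^*$

- in $\tilde O(n^{1+3\omega/4})$ operations, for every $G$ (Theorem 4.6);
- in $\tilde O(M^2n^3)$ operations with ordinary matrix arithmetic, if $|G_{ij}|\le M$ and $M\ge1$ (Theorem 5.5).

The first exponent is smaller than $\omega+1/2$ for every $\omega>2$. It replaces $3.5$ by $3.25$ for ordinary multiplication, $2.872$ by $2.779$ for the bound $\omega<2.372$ of [1], and $2.75$ by $2.6875$ (up to $o(1)$) for the exponent $9/4$ of [19]. It also applies to the Max-Cut relaxation (Corollary 6.1). The second result covers every matrix of estimated correlations. For such data, problem (1) costs no more than one step of Newton's method, up to logarithmic factors. Neither result assumes anything about ranks, eigenvalue gaps or strict complementarity.

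Both methods follow a smoothed version of (2) and keep only a rough model of the primal matrix. The model lets us multiply by the true matrix accurately in $\tilde O(n^2)$ operations, and random products then estimate the residual. One identity (Lemma 2.1) controls both the number of repairs to the model and the error of the estimates.

Several tools are borrowed. Low-rank maintenance of a slack matrix appears in [13]. Our repairs use the BFGS potential of Byrd and Nocedal [4], in the spirit of Dunagan and Harvey [8]. The estimators build on [2], on deflation as in [16], and on the recursive gradient method of [18]. Lee and Padmanabhan [14] estimated changes of a diagonal for low-accuracy Max-Cut, and [24] uses sampling inside an interior-point method for dense constraints.

The paper is organized as follows. Section 2 collects properties of the smoothing, and Section 3 develops the model. Section 4 treats general $G$ and Section 5 treats bounded entries. Extensions are given in Section 6 and concluding remarks in Section 7.

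We assume $n\ge2$ and $0<\varepsilon<1$. Since the diagonal of $G$ does not affect $X^*$, we also assume $G_{ii}=1$. We put $L:=\log(n(1+\|G\|)/\varepsilon)$, and $\tilde O$ hides a fixed power of $L$. An arithmetic operation, square root, comparison or standard Gaussian sample counts as one exact operation. "With high probability" means with probability at least $1-e^{-cL}$ for any prescribed constant $c$.

We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inverting a positive definite matrix then costs $O(n^\omega)$, and an $n\times n$ by $n\times\ell$ product costs $O(n^2\ell^{\omega-2})$ for $\ell\le n$. We write $\circ$ for the Hadamard product, $\|\cdot\|_2$ for the spectral norm, and $\|h\|_V:=(h^TVh)^{1/2}$. Positive definite matrices $A$ and $A'$ *agree within a factor* $\gamma$ if $\gamma^{-1}A\preceq A'\preceq\gamma A$.

## 2 Preliminaries

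We use the standard smoothing of the projection (see [6]). For $y\in\mathbb R^n$ and $s>0$, let

$$X=X(y,s):=\tfrac12\Big(C(y)+\big(C(y)^2+4s^2I\big)^{1/2}\Big),\qquad F(y,s):=\mathrm{diag}[X].$$

Put $N=N(y,s):=X/s$ and $Z:=sN^{-1}$. Then $N\succ0$ and

$$C(y)=X-Z=s(N-N^{-1}).\tag{3}$$

For any $N\succ0$, define

$$\mathcal K_NU:=U+N^{-1}UN^{-1},\qquad V_Nh:=\mathrm{diag}\big[\mathcal K_N^{-1}\mathrm{Diag}[h]\big].$$

Differentiating (3) with $s$ fixed gives $\mathcal K_N\,dX=\mathrm{Diag}[dy]$. Hence $V_N$ is the Jacobian of $F(\cdot,s)$. If $N=Q\,\mathrm{Diag}[\nu]Q^T$ with $Q$ orthogonal and $H=\mathrm{Diag}[h]$, then

$$h^TV_Nh=\sum_{i,j}\frac{\nu_i\nu_j}{1+\nu_i\nu_j}\,(Q^THQ)_{ij}^2.\tag{4}$$

In particular, $0\prec V_N\preceq I$. When $C(y)$ is nonsingular, $V_N$ tends to the Newton matrix of [20] as $s\to0$.

If $N$ and $N'$ agree within a factor $\gamma$, then $\mathcal K_N$ and $\mathcal K_{N'}$ agree within $\gamma^2$, and so do $V_N$ and $V_{N'}$. The Cauchy–Schwarz inequality applied to $h^T\mathrm{diag}[U]=\langle H,U\rangle$ gives

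$$\|\mathrm{diag}[U]\|_{V_N^{-1}}^2\le\langle U,\mathcal K_NU\rangle.\tag{5}$$

We compare two positive definite matrices through

$$J(N,N'):=\mathrm{tr}(N^{-1}N')+\mathrm{tr}(N'^{-1}N)-2n=\sum_i\frac{(a_i-1)^2}{a_i},$$

where the $a_i$ are the eigenvalues of $N^{-1}N'$. Note that $a_i$ and $1/a_i$ are at most $J+2$.

**Lemma 2.1** *Let $X,N,F$ belong to $(y,s)$ and $X',N',F'$ to $(y',s')$. Then*

$$\|X'-X\|^2+ss'J(N,N')=(y'-y)^T(F'-F)+n(s-s')^2.$$

**Proof.** By (3), $\mathrm{Diag}[y'-y]=(X'-X)-(Z'-Z)$. Take the inner product with $X'-X$ and use

$$\langle Z'-Z,X'-X\rangle=ns^2+ns'^2-ss'(J+2n).\qquad\square$$

The next lemma is a form of self-concordance [17].

**Lemma 2.2** *Let $N=N(y,s)$ and $V=V_N$.*

*(i) If $\|h\|_V\le\eta s$ with $\eta<1$, then $N(y+h,s)$ and $N$ agree within a factor $(1-\eta)^{-1}$.*

*(ii) If $0<s'\le s$, then $N(y,s')$ and $N$ agree within a factor $s/s'$, and*

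$$\|F(y,s')-F(y,s)\|_{V^{-1}}\le2(s/s')\sqrt n\,(s-s').$$

**Proof.** (i) Let $N_t:=N(y+th,s)$ and $\rho(t):=\int_0^t\|N_u^{-1/2}\dot N_uN_u^{-1/2}\|\,du$. Then $N_t$ and $N$ agree within $e^{\rho(t)}$, and

$$s^2\dot\rho^2\le\langle\dot X_t,\mathcal K_{N_t}\dot X_t\rangle=h^TV_{N_t}h\le e^{2\rho}\eta^2s^2.$$

Integration gives $e^{-\rho(1)}\ge1-\eta$.

(ii) The eigenvectors of $N$ do not depend on $s$. By (3), an eigenvalue $\nu$ satisfies

$$\frac{d\log\nu}{d\log s}=-\frac{\nu-\nu^{-1}}{\nu+\nu^{-1}}\in[-1,1].$$

This proves the first claim and shows that $\partial_sX=2(N+N^{-1})^{-1}$. Thus $\langle\partial_sX,\mathcal K_N\partial_sX\rangle=\sum_i4/(1+\nu_i^2)\le4n$. Apply (5) and integrate over $[s',s]$, where the norms agree with $\|\cdot\|_{V^{-1}}$ within a factor $s/s'$. □

Both methods finish by *normalizing* $X$, that is, by forming $\hat X_{ij}:=X_{ij}/\sqrt{X_{ii}X_{jj}}$.

**Lemma 2.3** *If $X\succ0$ and $\|X-X^*\|\le\eta<1$, then $\hat X$ is a correlation matrix and $\|\hat X-X^*\|\le(n+1)\eta$.*

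**Proof.** Clearly $\hat X$ is a correlation matrix, so $|\hat X_{ij}|\le1$. Since $|\sqrt{X_{ii}X_{jj}}-1|\le\eta$, we have $\|X-\hat X\|\le n\eta$. □

We also need the following result of Halko, Martinsson and Tropp.

**Theorem 2.4** [10, Cor. 10.9] *Let $E\in\mathbb R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$, let $4\le\ell\le n/2$, and let $\Omega$ be a standard Gaussian $n\times2\ell$ matrix. Let $\Pi$ be the orthogonal projector onto the range of $E\Omega$. With probability at least $1-6e^{-\ell}$,*

$$\|(I-\Pi)E\|_2=O\Big(\sigma_{\ell+1}+\ell^{-1/2}\big(\textstyle\sum_{i>\ell}\sigma_i^2\big)^{1/2}\Big),$$

*where the implied constant is absolute.*

## 3 Working without spectral decompositions

In both methods, $s$ and the eigenvalues of $N$ will lie between $e^{-O(L)}$ and $e^{O(L)}$. We assume this in the present section. Let $m$ be the integer part of a sufficiently large constant multiple of $L$. A *model* is a positive definite matrix $P$, stored together with

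$$P^{-1}\quad\text{and}\quad(P+2^jI)^{-1},\qquad|j|\le m.$$

By the Woodbury formula, a rank-two change of $P$ can be carried to all of these matrices in $O(mn^2)$ operations.

**Lemma 3.1** *Let $\varepsilon_0=e^{-c_0L}$ for a constant $c_0$. Suppose that a model $P$ agrees with $N=N(y,s)$ within a factor $4$. Then $y,s,P$ determine a symmetric matrix $\hat N$ with $\|\hat N-N\|\le\varepsilon_0$ whose product with any $n\times\ell$ matrix, $\ell\le n$, can be computed in $\tilde O(n^2\ell^{\omega-2})$ operations.*

**Proof.** Put $A:=C(y)/s=N-N^{-1}$, so that $N=\frac12(A+(A^2+4I)^{1/2})$. We use

$$\sqrt x=\frac2\pi\int_{-\infty}^\infty e^u\Big(1-\frac{e^{2u}}{x+e^{2u}}\Big)du.$$

The integrand equals $\sqrt x/(2\cosh(u-\frac12\log x))$, which is analytic in a fixed strip and decays exponentially. Therefore the trapezoidal rule with $O(L^2)$ nodes in $|u|\le O(L)$ reaches any accuracy $e^{-O(L)}$, uniformly for $4\le x\le e^{O(L)}$ [23]. Moreover,

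$$(A^2+\tau^2I)^{-1}=\tau^{-1}\,\mathrm{Im}\,(A-\mathrm i\tau I)^{-1}.$$

So it suffices to approximate $(A-\mathrm i\tau I)^{-1}$ for $2\le\tau\le e^{O(L)}$.

Let $t$ be the power of two with $t\le\tau<2t$, and set

$$R:=P+P^{-1}+(t+t^{-1})I=P^{-1}(P+tI)(P+t^{-1}I).$$

Then $R^{-1}$ is a product of three stored matrices. The matrix $R$ agrees within a factor $4$ with $N+N^{-1}+(t+t^{-1})I$. Comparing eigenvalues, the latter agrees within a factor $3$ with $S:=(A^2+\tau^2I)^{1/2}$.

Now $A-\mathrm i\tau I=S^{1/2}\Theta S^{1/2}$ with $\Theta$ unitary. Hence the complex symmetric matrix $T:=R^{-1/2}(A-\mathrm i\tau I)R^{-1/2}$ has its singular values in $[1/12,12]$, and

$$(A-\mathrm i\tau I)^{-1}=\frac1{144}\sum_{p\ge0}R^{-1/2}\Big(I-\frac{\bar TT}{144}\Big)^p\bar TR^{-1/2}.$$

We keep $O(L)$ terms. Each term is complex symmetric and involves only $R^{-1}$ and $A\pm\mathrm i\tau I$. □

**Remark 3.2** From now on we identify $\hat N$ with $N$. The matrix $\hat N$ is fixed before any random vector is multiplied by it, so each randomized procedure below acts on a fixed symmetric matrix. The norms, residuals and potentials that we estimate are Lipschitz in $N$ with constants $e^{O(L)}$. Thus the identification adds at most $e^{O(L)}\varepsilon_0$ to each one-step estimate. There are $e^{O(L)}$ steps, and all thresholds are met with slack $e^{-O(L)}$. These errors are therefore negligible for large $c_0$.

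To keep the model current, we use the potential of Byrd and Nocedal [4],

$$\psi(P,N):=\mathrm{tr}(N^{-1}P)-\log\det(N^{-1}P)-n\ge0.$$

**Lemma 3.3** *Suppose that a model $P$ agrees with $N$ within a factor $2$, and that $N'=N(y',s')$ agrees with $N$ within a factor $3/2$. With high probability we can compute, in $\tilde O((1+p)n^2)$ operations, a model $P'$ that agrees with $N'$ within a factor $2$. Here $p\ge0$ is an integer such that $\mathrm{rank}(P'-P)\le2p$ and*

$$\psi(P',N')+\frac p{15}\le\Big(\sqrt{\psi(P,N)}+2\sqrt{J(N,N')}\Big)^2.\tag{6}$$

**Proof.** Write $J=J(N,N')$. Direct expansion gives

$$\psi(P,N')=\psi(P,N)+\psi(N,N')+\langle N^{-1/2}PN^{-1/2}-I,\ N^{1/2}N'^{-1}N^{1/2}-I\rangle.$$

We have $\psi(N,N')\le J$. Since $x-1-\log x\ge(x-1)^2/4$ on $[1/2,2]$, the first matrix in the inner product has norm at most $2\sqrt{\psi(P,N)}$. The second has norm at most $\sqrt{3J/2}$. So $\psi(P,N')$ is at most the right-hand side of (6).

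Keep a copy of $P$ for multiplying by $N'$, and start with $P':=P$. The eigenvalues of $P'^{-1}N'$ lie in $[1/3,3]$. Apply $O(L)$ steps of the power method, from Gaussian vectors, to $P'^{-1}N'$ and to $4I-P'^{-1}N'$. These matrices are self-adjoint in the inner product defined by $P'$, whose condition number is $e^{O(L)}$. With high probability we obtain two vectors whose quotients $u^TN'u/u^TP'u$ are within $0.1$ of the extreme eigenvalues.

If both quotients lie in $[2/3,3/2]$, we stop, and $P'$ agrees with $N'$ within a factor $2$. Otherwise we have a vector $u$ with $q:=u^TP'u/u^TN'u\notin[2/3,3/2]$. We make the BFGS update

$$P'\leftarrow P'-\frac{P'uu^TP'}{u^TP'u}+\frac{N'uu^TN'}{u^TN'u}$$

and repeat the test.

To analyze the update, apply a congruence so that $N'=I$ and $\|u\|=1$. The new matrix fixes $u$. On $u^\perp$ it is the inverse of the compression of the old $P'^{-1}$. Its eigenvalues therefore remain in $[1/3,3]$. The determinant is divided by $q$, and the trace changes by $1-\|P'u\|^2/q\le1-q$. Hence $\psi(P',N')$ decreases by at least $q-1-\log q\ge1/15$. Taking $p$ to be the number of updates proves the lemma. □

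## 4 Newton's method for general data

Set

$$\Lambda:=48(2m+1),\qquad\delta:=\frac1{20\Lambda}.$$

We call $(y,s)$ *centered* if $\|F(y,s)-e\|_{V_N^{-1}}\le\delta s$.

**Lemma 4.1** *At a centered point, $\|X-X^*\|\le2\sqrt n\,s$, $\mathrm{tr}\,X\le2n$ and $\mathrm{tr}\,Z\le\|G\|^2+2ns^2$.*

**Proof.** The matrix $X^c:=X-\mathcal K_N^{-1}\mathrm{Diag}[V_N^{-1}(F-e)]$ has unit diagonal, and $\langle X^c-X,\mathcal K_N(X^c-X)\rangle\le\delta^2s^2$. It follows that $\|X^c-X\|\le\delta s$ and

$$(1-\delta)X\preceq X^c\preceq(1+\delta)X.$$

Thus $X^c$ is a correlation matrix and $\mathrm{tr}\,X\le2n$.

Since $X-G=Z+\mathrm{Diag}[y]$, the function $\phi(Y):=\langle Z,Y\rangle+\frac12\|Y-X\|^2$ differs from $\frac12\|Y-G\|^2$ by a constant on matrices with unit diagonal. Also $\phi(X^c)\le2ns^2$. Consequently,

$$\tfrac12\|X^*-X\|^2\le\phi(X^*)\le2ns^2,\qquad\mathrm{tr}\,Z\le\phi(I)\le\phi(X^c)+\tfrac12\|I-G\|^2.\qquad\square$$

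The method forms $X$ explicitly only once in every $B$ steps, at a point $(\bar y,\bar s)$ that we call the *snapshot*. In the next three results, bars refer to the snapshot, both $(\bar y,\bar s)$ and $(y,s)$ are centered, and

$$\bar s/2\le s\le\bar s,\qquad\sqrt n(\bar s-s)\le B\bar s,\qquad1\le B\le\sqrt n.\tag{7}$$

**Lemma 4.2** *Let $U:=X-\bar X$. Then*

$$J(\bar N,N)=O(B^2)\quad\text{and}\quad\|U\|^2+\|N^{-1/2}U\bar N^{-1/2}\|^2=O(B^2s^2).$$

**Proof.** Let $J=J(\bar N,N)$, let $a_i$ be the eigenvalues of $\bar N^{-1}N$, and let $h:=y-\bar y$. Then $\mathrm{Diag}[h]=U-(Z-\bar Z)$. For $R\in\{\bar N,N\}$, the operator $\mathcal K_R^{-1}$ is dominated both by the identity and by $Y\mapsto RYR$. Hence

$$\|h\|_{V_R}\le\|U\|+\|R^{1/2}(Z-\bar Z)R^{1/2}\|.$$

The last matrix has eigenvalues $s/a_i-\bar s$ or $s-\bar sa_i$, according to the choice of $R$. Since $\sum_i(a_i^{\pm1}-1)^2\le(J+2)J\le(J+1)^2$, its norm is at most $\bar s(B+J+1)$. Both points are centered, so Lemma 2.1 yields

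$$\|U\|^2+\tfrac12\bar s^2J\le B^2\bar s^2+2\delta\bar s\big(\|U\|+\bar s(B+J+1)\big).$$

As $\delta\le1/20$, this bounds $J$ and $\|U\|$ as claimed. Finally,

$$\|N^{-1/2}U\bar N^{-1/2}\|^2=\sum_i\big(s\,a_i^{1/2}-\bar s\,a_i^{-1/2}\big)^2\le2s^2J+2(\bar s-s)^2(J+2n).\qquad\square$$

We replace the Newton matrix by a matrix that can be formed from a model in $O(mn^2)$ operations:

$$\tilde V(P):=12\sum_{|j|\le m}\big[P(P+2^jI)^{-1}\big]\circ\big[P(P+2^{-j}I)^{-1}\big].$$

**Lemma 4.3** *If $P$ agrees with $N$ within a factor $2$, then*

$$V_N\preceq\tilde V(P)\preceq\Lambda V_N.\tag{8}$$

*Moreover, the conjugate gradient (CG) method, preconditioned by $\tilde V(\bar N)$, solves any system with matrix $\tilde V(P)$ to relative accuracy $\delta/4$ in the energy norm within $\tilde O(B^3)$ iterations.*

**Proof.** In an eigenbasis of $P$, the form $h^T\tilde V(P)h/12$ is obtained from (4) by replacing each weight $w=\nu\nu'/(1+\nu\nu')$ with

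$$\sum_{|j|\le m}\frac{\nu\nu'}{1+\nu\nu'+2^{-j}\nu+2^j\nu'}.$$

Every term is at most $w$. A term with $2^j$ within a factor $\sqrt2$ of $\sqrt{\nu/\nu'}$ is at least $w/3$. Since $V_P$ and $V_N$ agree within a factor $4$, (8) follows.

Let $J$ and $a_1\ge\dots\ge a_n$ be as in the previous proof, and put $\Delta:=J+2=O(B^2)$. All $a_i$ lie in $[1/\Delta,\Delta]$, so $V_N\succeq\Delta^{-2}V_{\bar N}$. If $a_i\ge2$, then $a_i\le4J/i$. Now $a_ia_j>2\Delta$ forces $a_i,a_j>2$ and hence $ij<8J$. There are only $q=\tilde O(B^2)$ such pairs.

The quadratic forms $\langle Y,\bar N^{-1}Y\bar N^{-1}\rangle$ and $\langle Y,N^{-1}YN^{-1}\rangle$ are simultaneously diagonalizable with ratios $a_ia_j$. Thus $\mathcal K_{\bar N}\preceq2\Delta\mathcal K_N$ on a subspace of codimension at most $q$. By the minimax principle, the pencil $(\mathcal K_N^{-1},\mathcal K_{\bar N}^{-1})$ has at most $q$ eigenvalues above $2\Delta$. The same holds for its restriction $(V_N,V_{\bar N})$ to diagonal matrices.

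By (8), all eigenvalues of $\tilde V(\bar N)^{-1}\tilde V(P)$ therefore lie in $[(\Lambda\Delta^2)^{-1},2\Lambda\Delta]$, except for at most $q$ larger ones. In the polynomial bound for CG, take a factor $1-x/\lambda$ for each exceptional eigenvalue $\lambda$ and a Chebyshev polynomial for the interval. The linear factors have modulus at most one on the interval. Hence degree $q+O(\Lambda\Delta^{3/2}\log(1/\delta))$ suffices. □

It remains to evaluate the residual. It is needed in the norm of $V_N^{-1}$, which may be very different from the Euclidean norm.

**Proposition 4.4** *Suppose that $\bar X$ is stored, that the model $P$ agrees with $N$ within a factor $2$, and that $\mathrm{rank}(P-\bar N)=O(B^2)$. In $\tilde O(n^2(B\sqrt n)^{\omega-2})$ operations we can compute a vector $\hat r$ that satisfies, with high probability,*

$$\|\hat r-(F(y,s)-e)\|_{V_N^{-1}}\le\delta^2s/2.$$

**Proof.** We must estimate $\mathrm{diag}[U]$, where $U=X-\bar X$. Let $\ell:=\lceil c\,mL\delta^{-2}B\sqrt n\rceil$ with $c$ a large constant. If $2\ell>n$, we can afford to form $X$ by Lemma 3.1. So assume $2\ell\le n$.

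For $t=2^j$ with $-m\le j<m$, put

$$\alpha_t:=t(P+2tI)^{-1},\qquad\beta_t:=P(P+tI)^{-1},\qquad W_t:=I+(tP)^{-1}.$$

Since $\alpha_t\beta_t=\beta_t-\beta_{2t}$, the sum $\sum_t\alpha_t\beta_t$ equals $I$ up to an error that is negligible for large $m$. It suffices to estimate each $\mathrm{diag}[U\alpha_t\beta_t]$. Fix $t$ and omit the subscript.

Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n\times2\ell}$ and $\Gamma\in\mathbb R^{n\times\ell}$. Let $Y:=U\alpha\Omega$, and let $\Pi:=Y(Y^TWY)^-Y^TW$, with any generalized inverse, be the $W$-orthogonal projector onto its range. Our estimate is

$$\mathrm{diag}\big[\Pi U\alpha\beta+\ell^{-1}(I-\Pi)U\alpha\Gamma\Gamma^T\beta\big].$$

It requires a bounded number of products of $U,\alpha,\beta,W$ with matrices having $O(\ell)$ columns, and $O(n\ell^{\omega-1})$ further operations. By Lemma 3.1, the total cost is as stated. The error is

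$$d:=\mathrm{diag}\big[(I-\Pi)U\alpha(\ell^{-1}\Gamma\Gamma^T-I)\beta\big].$$

We first bound $E':=W^{1/2}(I-\Pi)U\alpha$. This is the residual in Theorem 2.4 for $E:=W^{1/2}U\alpha$. Let $\bar\alpha:=t(\bar N+2tI)^{-1}$. The difference $\alpha-\bar\alpha$ has rank $O(B^2)$, which is at most $\ell/2$. Since $\bar\alpha^2\preceq I$ and $\bar\alpha^2\preceq t\bar N^{-1}$, Lemma 4.2 gives

$$\begin{aligned}\|W^{1/2}U\bar\alpha\|^2&=\|U\bar\alpha\|^2+t^{-1}\|P^{-1/2}U\bar\alpha\|^2\\&\le\|U\|^2+2\|N^{-1/2}U\bar N^{-1/2}\|^2=O(B^2s^2).\end{aligned}$$

Thus $\sum_{i>\ell/2}\sigma_i(E)^2=O(B^2s^2)$. By Theorem 2.4, with high probability,

$$\|E'\|_2=O(Bs/\sqrt\ell).\tag{9}$$

Next let $\|h\|_{V_N}=1$ and $H=\mathrm{Diag}[h]$. Then

$$h^Td=\big\langle W^{-1/2}H\beta,\ E'(\ell^{-1}\Gamma\Gamma^T-I)\big\rangle.$$

For eigenvalues $\nu,\nu'$ of $P$ we have

$$\frac{t\nu}{1+t\nu}\Big(\frac{\nu'}{\nu'+t}\Big)^2\le\frac{\nu\nu'}{(\nu+t^{-1})(\nu'+t)}\le\frac{\nu\nu'}{1+\nu\nu'}.$$

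Hence $\|W^{-1/2}H\beta\|^2\le h^TV_Ph\le4$ by (4). Given $\Omega$, the variable $h^Td$ is therefore a centered Gaussian quadratic form with variance at most $8\|E'\|_2^2/\ell$. Such a form has exponential tails on the scale of its standard deviation. Together with (9), this gives $|h^Td|=O(LBs/\ell)$ with high probability.

Apply this bound to the $n$ vectors of a $V_N$-orthonormal basis and to the $2m$ values of $t$. The total error in the norm of $V_N^{-1}$ is $O(mL\sqrt nBs/\ell)$, which is less than $\delta^2s/2$ for large $c$. □

Now we can state the method. Let $B:=\lfloor n^{(\omega-2)/4}\rfloor$.

**Algorithm 4.5**

**Step 0.** *Set $s:=(12\|G\|/\delta)^{1/2}$, $y:=-s^2e$, $P:=I/s$ and $k:=0$.*

**Step 1.** *If $s\le\varepsilon/(8n^{3/2})$, form $X(y,s)$ by Lemma 3.1, normalize it and stop.*

**Step 2.** *If $B$ divides $k$, take a snapshot: form $\bar N:=N(y,s)$ and $\bar X:=s\bar N$, rebuild the model with $P:=\bar N$, and invert $\tilde V(\bar N)$.*

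**Step 3.** *Compute $\hat r$ by Proposition 4.4. Solve $\tilde V(P)h=-\hat r$ by CG as in Lemma 4.3.*

**Step 4.** *Replace $y$ by $y+h$ and $s$ by $(1-\delta^2/\sqrt n)s$. Repair $P$ by Lemma 3.3, increase $k$ by one and go to Step 1.*

**Theorem 4.6** *For every $G\in\mathcal S^n$, with probability at least $1-1/n$, Algorithm 4.5 returns a correlation matrix $\hat X$ with $\|\hat X-X^*\|\le\varepsilon$ in $\tilde O(n^{1+3\omega/4})$ operations.*

**Proof.** There are $\tilde O(\sqrt n)$ iterations, so we may assume that all high-probability events above occur.

We first check that the initial point is centered. An eigenvalue $\lambda$ of $G$ and the corresponding eigenvalue $x$ of $X$ satisfy $\lambda=x-s^2/x+s^2$. This increasing function of $x$ equals $1$ at $x=1$ and has slope at least $s^2/4$ on $[1/2,2]$. Hence $\|X-I\|\le4\|G\|/s^2=\delta/3$. By (5),

$$\|F-e\|_{V_N^{-1}}\le(1+4s^2)^{1/2}\delta/3<\delta s.$$

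In particular, the initial model agrees with $N$ within a factor $2$.

Suppose that $(y,s)$ is centered, and write $V=V_N$, $\tilde V=\tilde V(P)$ and $r=F(y,s)-e$. By (8) and the accuracy of Step 3,

$$\|h+\tilde V^{-1}r\|_V\le\delta^2s.$$

Therefore $\|h\|_V\le2\delta s$ and $\|r+Vh\|_{V^{-1}}\le(1-\Lambda^{-1})\delta s+\delta^2s$. By Lemma 2.2(i), the Jacobians between $y$ and $y+h$ agree with $V$ within $(1-2\delta)^{-2}\le1+5\delta$. So

$$\|F(y+h,s)-e-r-Vh\|_{V^{-1}}\le10\delta^2s.$$

By Lemma 2.2(ii), reducing $s$ adds at most $3\delta^2s$. Passing to the new norm and dividing by the new $s$ costs a factor at most $1+3\delta$. The new scaled residual is thus at most

$$(1+3\delta)(1-\Lambda^{-1}+14\delta)\,\delta<\delta.$$

Hence all iterates are centered, and consecutive matrices $N$ agree within a factor $3/2$. Lemma 4.1 supplies the spectral range assumed in Section 3. Lemmas 4.1 and 2.3 give the accuracy of the output.

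It remains to count operations. Condition (7) holds throughout the $B$ iterations that follow a snapshot. Lemma 4.2, applied with $B=1$ to consecutive iterates, shows that each iteration has $J=O(1)$. The potential $\psi$ vanishes at the snapshot. By (6), it is $O(i^2)$ after $i$ iterations, and the number of BFGS updates before the next snapshot is $O(B^2)$. This verifies the rank hypothesis of Proposition 4.4.

The average cost of an iteration is therefore

$$\tilde O\big(n^\omega/B+B^3n^2+n^2(B\sqrt n)^{\omega-2}\big).$$

Since $B\sqrt n\le n^{3/4}$, each term is $\tilde O(n^{2+3(\omega-2)/4})$. Multiplying by the number of iterations completes the proof. □

## 5 The case of bounded entries

In this section we use only ordinary matrix arithmetic. Let

$$M:=\max_{i,j}|G_{ij}|\ge1,\qquad\kappa:=M^2n,\qquad\mathcal B:=[-2\kappa,0]^n.$$

Every row of $G$ has squared norm at most $\kappa$, and $\|G\|_2\le\kappa$.

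The nonsingularity proof of Qi and Sun [20, Lemma 3.3 and Prop. 3.6] uses the fact that $X^*$ has a positive diagonal. The same fact gives a quantitative estimate, which will allow us to do without the Newton matrix altogether.

**Lemma 5.1** *Let $0\le s\le\sqrt\kappa$, and put $F(y,0):=\mathrm{diag}[C(y)_+]$.*

*(i) If $y_i>0$, then $F_i(y,s)>1$. If $y_i\le-2\kappa$, then $F_i(y,s)<1$. In particular, $y^*\in\mathcal B$.*

*(ii) For all $y\in\mathcal B$,*

$$\|y-y^*\|^2\le12\kappa\,(y-y^*)^T(F(y,s)-e)+30\kappa ns^2.$$

**Proof.** (i) The first claim follows from $X\succeq C(y)$. For the second, let $c:=1+y_i\le-3\kappa/2$. By Jensen's inequality,

$$F_i\le\tfrac12\Big(c+\sqrt{c^2+\kappa+4s^2}\Big)\le\frac{5\kappa}{4|c|}<1.$$

(ii) Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be orthonormal eigensystems of $C(y)$ and $C(y^*)$. All eigenvalues lie in $[-3\kappa,3\kappa]$. Put $\pi_{ij}:=(u_i^Tv_j)^2$, so that $\sum_{i,j}\pi_{ij}=n$, and let $g(\lambda):=\frac12(\lambda+\sqrt{\lambda^2+4s^2})$. The matrix $H:=C(y)-C(y^*)$ is diagonal and $\mathrm{diag}[X^*]=e$. Hence

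$$\begin{aligned}\|y-y^*\|^2&=\mathrm{tr}(HX^*H)=\sum_{i,j}\pi_{ij}(\lambda_i-\mu_j)^2(\mu_j)_+,\\(y-y^*)^T(F-e)&=\sum_{i,j}\pi_{ij}(\lambda_i-\mu_j)\big(g(\lambda_i)-(\mu_j)_+\big).\end{aligned}$$

We compare the sums term by term. Let $\theta:=(\lambda-\mu)(\lambda_+-\mu_+)\ge(\lambda_+-\mu_+)^2$. Checking the signs of $\lambda$ and $\mu$ gives $(\lambda-\mu)^2\mu_+\le6\kappa\theta$.

The number $\zeta:=g(\lambda)-\lambda_+$ satisfies $0\le\zeta\le s$ and $|\lambda|\zeta\le s^2$. Thus

$$(\mu-\lambda)\zeta\le2s^2+s|\lambda_+-\mu_+|\le\tfrac52s^2+\tfrac12\theta.$$

It follows that $\theta\le2(\lambda-\mu)(g(\lambda)-\mu_+)+5s^2$. Summing proves (ii). □

We use this estimate in a proximal point iteration [21]. Put $K:=100\kappa$ and

$$r(y;z,s):=F(y,s)-e+(y-z)/K.$$

**Lemma 5.2** *If $z\in\mathcal B$, $0<s\le\sqrt\kappa$ and $\|r(y;z,s)\|\le s/100$, then*

$$\|y-y^*\|\le\tfrac15\|z-y^*\|+7\kappa s.$$

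**Proof.** The map $r(\cdot\,;z,s)$ is the gradient of a function that is strongly convex with modulus $1/K$. It has a unique zero $\hat y$, and $\|y-\hat y\|\le\kappa s$. Lemma 5.1(i) shows that $\hat y\in\mathcal B$. Moreover,

$$(\hat y-y^*)^T(F(\hat y,s)-e)=\frac{(\hat y-y^*)^T(z-\hat y)}K\le\frac{\|z-y^*\|^2}{4K}.$$

By Lemma 5.1(ii), $\|\hat y-y^*\|^2\le0.03\|z-y^*\|^2+30\kappa^2s^2$, and the result follows. □

The main step is to move $(z,s)$ a long way while keeping $r$ small, using $O(1)$ random vectors at a time. The recursion is that of [18]. By Lemma 2.1, the decrease of the squared residual pays both for the sampling noise and for the movement of $N$.

**Proposition 5.3** *Suppose that $\|y\|\le e^{O(L)}$, that $e^{-O(L)}\le s\le\sqrt\kappa$, and that*

$$\|r(y;z,s)\|\le s/100,\qquad\|z'-z\|\le2Ks,\qquad s/2\le s'\le s.$$

*Suppose also that a model agrees with $N(y,s)$ within a factor $2$. With high probability, in $\tilde O(\kappa n^2)$ operations we can find $y'$ with $\|r(y';z',s')\|\le s'/100$, and a model that agrees with $N(y',s')$ within a factor $2$.*

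**Proof.** Let $c$ be a large integer constant and $T:=\lceil cK\rceil$. Let $(z^k,s_k)$, $0\le k\le T$, be equally spaced from $(z,s)$ to $(z',s')$. Write $X_k=X(y^k,s_k)$, $N_k=X_k/s_k$ and $r^k=r(y^k;z^k,s_k)$, and let $\Delta$ denote the increment from $k$ to $k+1$.

A *run* starts with $y^0:=y$ and $v^0:=r^0$. The latter is computed from $n$ products with $X_0$. The run continues by

$$y^{k+1}:=y^k-\tfrac12v^k,\qquad v^{k+1}:=v^k+\frac1c\sum_{i=1}^c\xi_i\circ(\Delta X\,\xi_i)+\frac{\Delta y-\Delta z}K,\tag{10}$$

where the $\xi_i$ are fresh independent vectors of random signs. We abandon the run if $\|v^k\|>s/5$.

As long as the run continues, $\|\Delta y\|\le s_k/5$. Since $V_N\preceq I$, Lemma 2.2 shows that $N_{k+1}$ and $N_k$ agree within a factor $3/2$. Hence Lemma 3.1 provides the products in (10) in $\tilde O(n^2)$ operations, and Lemma 3.3 repairs the model. The spectral range assumed in Section 3 holds because $\|y^k\|\le e^{O(L)}$. We disregard the negligible probability that a repair fails.

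Put $J_k:=J(N_k,N_{k+1})$ and $D_k:=\|\Delta X\|^2+s_ks_{k+1}J_k$. Let $\mathbb E_k$ denote expectation over the signs in step $k$. For a fixed matrix $U$, the vector $\xi\circ(U\xi)$ has mean $\mathrm{diag}[U]$ and second moment $\|U\|^2$. Thus $\mathbb E_k\Delta v=\Delta r$ and, since $K\ge4$,

$$\mathbb E_k\|\Delta v\|^2\le2D_k+\frac{\|\Delta y\|^2+\|\Delta z\|^2}K.$$

On the other hand, $v^k=-2\Delta y$, so Lemma 2.1 gives

$$2(v^k)^T\Delta r\le-4D_k+4n(\Delta s)^2-\frac{2\|\Delta y\|^2-2\|\Delta z\|^2}K.$$

Adding these inequalities, we obtain

$$\mathbb E_k\|v^{k+1}\|^2+2D_k\le\Big(1-\frac1{4K}\Big)\|v^k\|^2+b,\tag{11}$$

where

$$b:=4n(\Delta s)^2+\frac{3\|\Delta z\|^2}K\le\frac{13Ks^2}{T^2}.$$

For large $c$ we have $\|v^0\|^2+Tb\le2\cdot10^{-4}s^2$. We draw three conclusions from (11). Sums below extend over the steps actually performed.

First, $\|v^k\|^2+(T-k)b$, stopped when the run ends, is a nonnegative supermartingale. By the maximal inequality, the probability that some $\|v^k\|$ exceeds $s/5$ is less than $1/100$.

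Second, $\mathbb E\sum_kD_k\le10^{-4}s^2$. Hence $\sum_kJ_k\le1$ with probability at least $99/100$. Let $\psi_k\le n$ be the potential of the model before step $k$. By (6), the number $p_k$ of BFGS updates in that step satisfies

$$p_k/15\le\psi_k-\psi_{k+1}+4\sqrt{nJ_k}+4J_k.$$

When $\sum_kJ_k\le1$, the Cauchy–Schwarz inequality gives

$$\sum_kp_k\le15\big(n+4\sqrt{nT}+4\big)=O(\kappa).\tag{12}$$

We also abandon the run if it needs more than twice this number of updates. Every run then costs $\tilde O(\kappa n^2)$ operations.

Third, let $\chi$ be the indicator that the run reaches step $T$. Iterating (11) gives

$$\mathbb E\big[\chi\|v^T\|^2\big]\le e^{-c/4}\|v^0\|^2+4Kb=O(s^2/c).$$

The error $v^k-r^k$ is a martingale starting at zero, so

$$\mathbb E\big[\chi\|v^T-r^T\|^2\big]\le\frac1c\,\mathbb E\sum_k\|\Delta X\|^2=O(s^2/c).$$

For large $c$, Markov's inequality shows that the run reaches step $T$ with $\|r^T\|>s/400$ with probability at most $1/10$.

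A run therefore succeeds with probability at least $1/2$. We test success by computing $r^T$ from $n$ products with $X_T$. After a failure we restart from the stored point and model. With high probability, $O(L)$ runs suffice. □

**Algorithm 5.4**

**Step 0.** *Set $s:=\sqrt\kappa$, $y:=-2\kappa e$, $P:=I/(2s)$ and $z:=y+K(F(y,s)-e)$. Set $z':=0$ and $s':=s$.*

**Step 1.** *Apply Proposition 5.3, and replace $(y,z,s)$ by $(y',z',s')$.*

**Step 2.** *If $s\le\varepsilon/(60\kappa n)$, form $X(y,s)$ by Lemma 3.1, normalize it and stop.*

**Step 3.** *Let $z'$ be the projection of $y$ onto $\mathcal B$, set $s':=s/2$ and go to Step 1.*

**Theorem 5.5** *With probability at least $1-1/n$, Algorithm 5.4 returns a correlation matrix $\hat X$ with $\|\hat X-X^*\|\le\varepsilon$ in $\tilde O(M^2n^3)$ operations, without fast matrix multiplication. In particular, $\tilde O(n^3)$ operations suffice if the entries of $G$ lie in $[-1,1]$.*

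**Proof.** In Step 0 the eigenvalues of $C(y)$ lie in $[-3\kappa,-\kappa]$, so those of $X$ lie in $(0.3,1)$. Thus $P$ agrees with $N$ within a factor $2$. We have $r(y;z,s)=0$ and $\|z\|\le102\kappa\sqrt n\le2Ks$. Hence the first application of Proposition 5.3 is valid.

We claim that $z\in\mathcal B$ and $\|z-y^*\|\le30\kappa s$ whenever Step 2 is reached. The first time, $z=0$ and $\|y^*\|\le2\kappa\sqrt n\le2\kappa s$. Whenever the claim holds, Lemma 5.2 gives

$$\|y-y^*\|\le13\kappa s.\tag{13}$$

Since $y^*\in\mathcal B$, Step 3 produces $z'$ with $\|z'-y^*\|\le13\kappa s\le30\kappa s'$. Also $\|z'-z\|\le43\kappa s\le2Ks$. So Proposition 5.3 applies again, and the claim is preserved.

The projection onto the semidefinite cone is nonexpansive, and $\|X(y,s)-C(y)_+\|\le\sqrt n\,s$. By (13), $\|X(y,s)-X^*\|\le14\kappa s$. Lemma 2.3 now gives the accuracy of the output. Step 1 is executed $O(L)$ times, each at a cost of $\tilde O(\kappa n^2)=\tilde O(M^2n^3)$. □

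## 6 Extensions

### 6.1 The Max-Cut relaxation

For $0\ne A\in\mathcal S^n$, consider

$$\begin{array}{ll}\max&\langle A,X\rangle\\ \text{s.t.}&X_{ii}=1,\quad i=1,\dots,n\\&X\succeq0.\end{array}\tag{14}$$

The bound in Theorem 4.6 depends only polylogarithmically on $\|G\|$, so it passes to this problem.

**Corollary 6.1** *With probability at least $1-1/n$, a feasible point of (14) whose value is within $\varepsilon\|A\|$ of the optimum can be computed in $n^{1+3\omega/4}\log^{O(1)}(n/\varepsilon)$ operations. If $A\succeq0$, in particular if $A$ is a graph Laplacian, its value is at least $1-\varepsilon$ times the optimum.*

**Proof.** Scale $A$ so that $\|A\|=1$, and let $G$ agree with $n^2A/\varepsilon$ off the diagonal. Then $X^*$ maximizes $\langle A,X\rangle-\varepsilon\|X\|^2/(2n^2)$ over correlation matrices. As $\|X\|^2\le n^2$ on this set, $X^*$ is within $\varepsilon/2$ of optimal for (14). Apply Theorem 4.6 with accuracy $\varepsilon/2$. If $A\succeq0$, the optimum is at least $\mathrm{tr}\,A\ge\|A\|$. □

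### 6.2 The case of lower bounds

As in [20, Section 4.2], one may require $X\succeq\alpha I$ in (1), where $0<\alpha<1$. Substituting $X=\alpha I+(1-\alpha)Y$ gives problem (1) for $Y$, with data $(G-\alpha I)/(1-\alpha)$. Theorems 4.6 and 5.5 therefore apply, with $L$ increased by $\log(1/(1-\alpha))$ and $M$ replaced by $M/(1-\alpha)$.

## 7 Conclusion

We have shown that the nearest correlation matrix can be computed to high accuracy in $\tilde O(n^3)$ ordinary operations when the entries of the data lie in $[-1,1]$. For arbitrary data, and for the Max-Cut relaxation, $\tilde O(n^{1+3\omega/4})$ operations suffice.

These are bounds for randomized methods in exact arithmetic, and they do not bound the iteration count of the unmodified method of [20]. The constants and logarithmic factors are large. We have not analyzed rounding errors or made numerical experiments. It remains open whether $\tilde O(n^3)$ ordinary operations suffice for arbitrary $G$, and hence for (14).
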